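# Parallelizing rounding for submodular function maximization in matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pipage rounding and swap rounding turn a point $x$ of a matroid polytope into a random independent set that does at least as well, on every submodular function, as independent sampling from $x$. Both proceed one exchange at a time. Chekuri and Quanrud asked for which matroids this can be done in parallel. For linear matroids, including graphic matroids, we give an exactly lossless rounding algorithm with polylogarithmic depth and polynomial work. For an arbitrary matroid given by a rank oracle, we round with loss $\epsilon\cdot\mathrm{OPT}$ in $\tilde O(1/\epsilon)$ rounds of queries. This is optimal up to logarithmic factors for all $\epsilon\ge\tilde\Omega(n^{-1/3})$, even when $x$ is the average of two given bases. In particular, lossless rounding requires $\tilde\Omega(n^{1/3})$ rounds of rank queries. Both algorithms rest on a procedure that finds many fractional exchanges that can be made at once, with independent random signs.

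## 1 Introduction

Let $\mathcal M=(\mathcal N,\mathcal I)$ be a matroid on $n$ elements, and let $P$ be the convex hull of its independent sets. The multilinear extension $F(x)$ of a set function $f$ is the expected value of a set that contains each $e$ independently with probability $x_e$. The standard way to maximize a submodular function over $\mathcal I$ is to approximately maximize $F$ over $P$ and then round [CCPV11].

Call a random set $R$ a **lossless rounding** of $x$ if
$$\mathbb E f(R)\ge F(x)\quad\text{for every submodular } f:2^{\mathcal N}\to\mathbb R .$$
Linear functions $f$ show that $R$ has marginals exactly $x$. The functions $-\prod_{e\in S}R_e$ and $-\prod_{e\in S}(1-R_e)$ show that $R$ is negatively correlated, so it obeys Chernoff bounds. Randomized pipage rounding [AS04, CCPV11] and swap rounding [CVZ10] round any $x\in P$ losslessly to an independent set. Both are long sequences of exchanges, each determined by the outcomes of the earlier ones.

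Balkanski and Singer [BS18] measured the parallelism of a submodular maximization algorithm by its **adaptivity**, the number of rounds in which it makes its polynomially many oracle queries. For a matroid constraint, the fractional step can be done in polylogarithmically many rounds [BRS19, CQ19b, ENV19]. The algorithm of Chekuri and Quanrud [CQ19b] also needs only polylogarithmically many rounds of rank queries. It returns an average of a few independent sets, which swap rounding would merge two at a time. They left open the question of which matroids allow this merge to be done in parallel.

Our first result is that every linear matroid does, with no loss at all.

**Theorem 1.1.** *Let $\mathcal M$ be given by a matrix over $\mathbb Q$ or a fixed finite field. Let $x\in P$ have coordinates that are multiples of $1/\ell$. There is a randomized parallel algorithm whose output is always independent and is a lossless rounding of $x$. Its expected work is polynomial, and its expected depth polylogarithmic, in $\ell$ and the size of the matrix.*

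The algorithm needs no convex decomposition of $x$ and never sees $f$. If $x$ is in the base polytope, the output is a base. The proof is a reduction to weighted matroid intersection that is valid for all matroids (Theorem 5.1).

The next two results determine the cost of rounding with a rank oracle. Let $\mathrm{OPT}=\max_{I\in\mathcal I}f(I)$.

**Theorem 1.2.** *Let $\mathcal M$ be any matroid, $f$ a nonnegative submodular function, $x$ the average of $\ell$ given independent sets, and $\epsilon\in(0,1/2)$. There is a randomized algorithm that returns $I\in\mathcal I$ with*
$$\mathbb E f(I)\ge F(x)-\epsilon\,\mathrm{OPT}.$$
*It makes $\mathrm{poly}(n,\ell,1/\epsilon)$ queries, in $\epsilon^{-1}\log^{O(1)}(n\ell/\epsilon)$ rounds of rank queries and $O(\log(n/\epsilon))$ rounds of value queries.*

**Theorem 1.3.** *There is a constant $c_0>0$ with the following property. Let $1\le T\le c_0(n/\log n)^{1/3}$. Consider a randomized algorithm that makes at most $\exp(c_0n/T^3)$ rank and value queries in $T$ rounds and returns an independent set $I$. Then there are a matroid on $n$ elements, two bases $A,B$ given to the algorithm, and a nonnegative monotone submodular function $f$ such that*
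$$\mathbb E f(I)\le F\Big(\frac{A+B}2\Big)-\frac{c_0}{T}\,\mathrm{OPT}.$$

Thus loss $\epsilon$ costs $\tilde\Theta(1/\epsilon)$ rounds for $\epsilon\ge\tilde\Omega(n^{-1/3})$, and Theorem 1.1 cannot be extended to rank oracles.

**Remark 1.4.** The exponents of the logarithms are large, and we have not optimized them. The number of rounds of rank queries needed for an exactly lossless merge remains between $\tilde\Omega(n^{1/3})$ and the $O(n)$ of swap rounding.

### 1.1 Overview of techniques

Sequential rounding consists of mean-zero *moves*, each changing one coordinate or trading mass between two. Any sequence of moves is lossless. The difficulty is to stay inside $P$. We look for a *block* of disjoint moves that can be made together with independent signs, and that is large enough for polylogarithmically many blocks to finish the rounding.

A block is obstructed by sets whose rank constraints are nearly tight. We collect such sets and allow moves only within the cells of their Venn diagram. Two things must be shown.

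First, the cells must leave room to move. We prove that if the sets have small total slack, then $x$ has a nearly integral sum on each cell, however the sets cross. A fractional element therefore usually has a fractional partner in its cell.

Second, the sets must be found in few iterations. We perturb $x$ by Gaussian noise that sums to zero on the current cells. We then solve a convex program that repairs the noise, at quadratic cost, so that both it and its negative are nearly feasible. Random level sets of the dual prices split the cells. The prices are nearly constant on the new cells, and a parallelogram inequality then shows that the cost of repair can be doubled almost for free. After logarithmically many doublings the noise needs essentially no repair.

For linear matroids the convex program can be solved to high accuracy by determinants. With a rank oracle it can be solved to accuracy $\epsilon$ in $\tilde O(1/\epsilon)$ rounds.

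The lower bound hides a perfect matching between the two bases. The matching is divided into layers, and a good merge must respect all of them. A round of queries reveals only two layers.

### 1.2 Further discussion and related work

Chekuri and Quanrud [CQ19a] round in parallel under cardinality and partition constraints, and they suggest that laminar matroids should also be tractable. Kobayashi and Terao [KT24] reduce the total number of queries in sequential swap rounding.

Matroid intersection is in RNC for linear matroids [NSV94]. With rank oracles it can be solved in $O(n^{2/3})$ rounds [BT25], and Chakrabarty, Chen and Khanna [CCK21] showed that it requires $\tilde\Omega(n^{1/3})$. Our lower bound uses their framework of nested constraints on a hidden partition; hidden partitions already appear in [KUW88]. The hidden matching is the additional ingredient. It keeps the problem hard even though a nearly optimal fractional point and its decomposition are given.

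Several tools are borrowed. Gaussian steps orthogonal to nearly tight constraints are familiar from discrepancy theory [LM15]. Refining a partition while slowly relaxing a parameter resembles expander decomposition [NS17]. Randomized smoothing with acceleration is from [DBW12], and recovering subgradients from function values at random points is from [LSV18].

**Organization:** Section 2 proves the lemma on cells, and Section 3 constructs blocks. Sections 4, 5 and 6 prove Theorems 1.2, 1.1 and 1.3, respectively. Section 7 explains how prices are computed. Standard facts are collected in Appendix A.

**Notation:** We identify sets and elements with their indicator vectors, and $\|\cdot\|$ is the Euclidean norm. We write $\hat r(u)$ for the maximum $u$-weight of a base. For real $t$, $\operatorname{room}(t)$ is the distance from $t$ to the nearest integer. For a vector, $\operatorname{room}(x)=\sum_e\operatorname{room}(x_e)$.

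A **move** replaces $x\in[0,1]^{\mathcal N}$ by $x+Zb\in[0,1]^{\mathcal N}$. Here $b$ has the form $e$ or $e-e'$, and $Z$ has mean zero given $b$ and all earlier random choices. Moves never decrease $\mathbb EF$ (Lemma A.1).

## 2 Cells of nearly tight sets

Given a family $\mathcal S$ of subsets of $\mathcal N$, put two elements in the same **cell** if they belong to the same members of $\mathcal S$. The elements in no member form the **free cell**, which may be empty. The other cells are **bound**. The **slack** of $S$ at $y$ is $\operatorname{rank}(S)-y(S)$.

**Lemma 2.1.** *If the members of $\mathcal S$ have total slack $G$ at $y\in P$, then*
$$\sum_{K\text{ bound}}\operatorname{room}(y(K))\le 2(2+\ln n)\,G .$$

*Proof.* We begin with a property of faces.

$(*)$ If $z$ lies in a face $\mathcal F$ of $P$ and $a$ is an integer vector, then some maximizer $z'$ of $a$ over $\mathcal F$ satisfies $\|z'-z\|_1\le2\langle a,z'-z\rangle$.

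If $z$ is a vertex, follow improving edges of $\mathcal F$ to an optimum. Each edge has $\ell_1$-length at most 2 and gains at least 1. The general case follows by taking convex combinations.

At most $n$ members of $\mathcal S$ suffice to define the same bound cells, so assume $|\mathcal S|\le n$. Apply $(*)$ to $P$ and $a=\sum_{S\in\mathcal S}S$. This takes $y$ a distance at most $2G$, into the face $\mathcal F_0$ that maximizes $a$. At every point of $\mathcal F_0$, the slacks are nonnegative and sum to at most $G$.

Now process the sets one at a time. When $k$ sets remain, one of them, $S$, has slack at most $G/k$ at the current point. Apply $(*)$ to the current face with $a=S$, and pass to the subface that maximizes $a$. The point travels at most $2G/k$. The final point $z$ satisfies
$$\|z-y\|_1\le 2G+\sum_{k=1}^n\frac{2G}k\le 2(2+\ln n)G .$$

Every edge of the final face is orthogonal to every $S\in\mathcal S$. Its direction is therefore $e-e'$ for two elements of one cell, or $e$ for a free element. So the sum over any bound cell is constant on this face. It is an integer because the vertices are integral. Hence $\operatorname{room}(y(K))\le|y(K)-z(K)|$ for each bound cell $K$, and the lemma follows. ∎

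## 3 Blocks of simultaneous moves

Fix a point $x\in[0,1]^{\mathcal N}$, not necessarily in $P$. Fix also costs $c\in[\lambda,1]^{\mathcal N}$ with $\lambda>0$, and a tolerance $\eta\in(0,1/2]$. In this section $n$ may be any upper bound on $|\mathcal N|$. Let
$$L=\lceil100\ln(n/\eta)\rceil,\qquad \gamma=L^{-9},\qquad\delta=\eta/L^2,\qquad s=\operatorname{room}(x).$$

We measure infeasibility by the **violation**
$$\nu(p)=\max_{0\le u\le c}\big(\langle u,p\rangle-\hat r(u)\big)=\min_{y\in P}\langle c,(p-y)_+\rangle ,\qquad p\in\mathbb R^{\mathcal N}.$$
The two expressions agree by the minimax theorem. The function $\nu$ is convex, nondecreasing, and 1-Lipschitz in $\ell_1$. When $p\ge0$, the minimum is attained by some $y\le p$.

We measure progress by the entropy $H(x)=\sum_eh(x_e)$, where $h(t)=-t\ln t-(1-t)\ln(1-t)$. If $\mu=\operatorname{room}(t)$, then $\mu\le h(t)\le\mu(1+\ln(1/\mu))$. By concavity,
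$$\operatorname{room}(x)\le H(x)\le L\,(\operatorname{room}(x)+\eta).\tag{1}$$

**Prices.** For $\beta>0$, define
$$V(z)=\nu(x+z)+\nu(x-z)-2\nu(x),\qquad U_\beta(d)=\min_z\Big(V(z)+\frac\beta2\|d-z\|^2\Big).$$
Both functions are convex, even and nonnegative, and both vanish at 0. Let $\Psi(u)=\hat r(u)-\langle u,x\rangle+\nu(x)$. Exchanging the minimum and maximum gives
$$U_\beta(d)=\max_{0\le u,v\le c}\Gamma_{\beta,d}(u,v),\qquad \Gamma_{\beta,d}(u,v)=\langle u-v,d\rangle-\Psi(u)-\Psi(v)-\frac{\|u-v\|^2}{2\beta}.$$
Without its last term, the maximum is $V(d)$. Therefore
$$V(d)-\frac n{2\beta}\le U_\beta(d)\le\min\Big\{V(d),\frac\beta2\|d\|^2\Big\}.\tag{2}$$

A **price oracle** takes $(\beta,d)$ and returns $0\le u,v\le c$ such that
$$\mathbb E\,\Gamma_{\beta,d}(u,v)\ge \mathbb E\,U_\beta(d)-\delta .\tag{3}$$
The expectation is over both the oracle's randomness and the random vector $d$ supplied below.

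**Noise.** Let $D$ be the diagonal matrix with entries $\operatorname{room}(x_e)$. For a family $\mathcal S$, let $W(\mathcal S)$ be the space of vectors $\zeta$ such that $D\zeta$ sums to zero on each bound cell. The **noise** of $\mathcal S$ is $D\Pi\xi$, where $\xi$ is a standard Gaussian vector and $\Pi$ is the orthogonal projection onto $W(\mathcal S)$. Adding sets to $\mathcal S$ shrinks $W(\mathcal S)$.

> **swap-block**$(x,c,\eta)$
>
> 1. If $s=0$, return $0$. Otherwise let $\mathcal S_0=\emptyset$, $\rho=L^5\eta/s$, $q=\lceil2L/\rho\rceil$, and $\Theta=q\rho/(2L)\ge1$. Let $\beta_t=2^t\eta/n$ and $\alpha_t=L^{-8}(1+1/L)^{-t}$.
> 2. For $t=0,\dots,L-1$, obtain $\mathcal S_{t+1}$ from $\mathcal S_t$ by running $q$ independent trials in parallel. In each trial:
>    - draw the noise $g$ of $\mathcal S_t$, and get prices $(u,v)$ for $(\beta_t,\alpha_{t+1}g)$;
>    - draw $\theta$ uniformly from $[0,\Theta]$, and add the sets $\{e:u_e>\theta\}$ and $\{e:v_e>\theta\}$.
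> 3. Form directions from the cells of $\mathcal S_L$. Each free element $e$ gives the direction $e$. Sort each bound cell as $e_1,e_2,\dots$ by decreasing room, and take the directions $e_1-e_2,\ e_3-e_4,\dots$
> 4. For each direction $b_j$, let $\mu_j$ be the smallest room in its support. Discard $b_j$ if $\mu_j<s/(16n)$. Otherwise let $a_j$ be the largest power of two that is at most $\gamma\mu_j$.
> 5. Return $\Delta=\sum_j\sigma_ja_jb_j$, with fresh independent uniform signs $\sigma_j$.

The directions have disjoint supports, and adding $\Delta$ to $x$ is a sequence of moves.

**Theorem 3.1.** *The algorithm swap-block makes $L$ rounds of $\mathrm{poly}(n/\eta)$ calls to the price oracle. Its output satisfies*

1. $\mathbb E\,\nu(x+\Delta)\le\nu(x)+2\eta$,
2. $\mathbb E\,H(x+\Delta)\le H(x)-\dfrac{\gamma^2}{128}\Big(\operatorname{room}(x)-\dfrac{2\nu(x)}\lambda\Big)$.

The following inequality is what allows $\beta$ to double in each iteration.

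**Lemma 3.2.** *For vectors $d',d''$, let $\bar U=\frac12\big(U_\beta(d''+d')+U_\beta(d''-d')\big)$. Then*
$$U_{2\beta}(d')\le\bar U+2\big(\bar U-U_\beta(d'')\big).$$

*Proof.* Let $z_\pm$ attain the minimum defining $U_\beta(d''\pm d')$. Let $\phi_\pm=d''\pm d'-z_\pm$ and $\psi=(\phi_+-\phi_-)/2$.

Use $(z_++z_-)/2$ as a candidate for $U_\beta(d'')$. Convexity of $V$ and the parallelogram law give $\frac\beta2\|\psi\|^2\le\bar U-U_\beta(d'')$.

Use $(z_+-z_-)/2=d'-\psi$ as a candidate for $U_{2\beta}(d')$. Since $V$ is convex and even,
$$U_{2\beta}(d')\le\tfrac12\big(V(z_+)+V(z_-)\big)+\beta\|\psi\|^2\le\bar U+\beta\|\psi\|^2 .\qquad∎$$

Fix $\mathcal S_t$ and write $g_t$ for its noise. Let $(u,v)$ be the prices in a fresh trial of iteration $t$, and let $w=u-v$. Call the iteration **good** if the cells of $\mathcal S_{t+1}$ satisfy the following, with expectations over the fresh trial only:

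- $\mathbb E|w_e-w_{e'}|\le\rho$ whenever $e,e'$ share a bound cell;
- $\mathbb E|w_e|\le\rho$ whenever $e$ is free.

**Lemma 3.3.** *Fix $\mathcal S_t$, and suppose $\mathbb E\,U_{\beta_t}(\alpha_tg_t)\le2\eta$. Then:*

1. $\mathbb E[\Psi(u)+\Psi(v)]\le4L\eta$.
2. *The iteration is good with probability at least $1-n^2e^{-L}$.*
3. *For every good outcome $\mathcal S_{t+1}$, we have $\mathbb E\,U_{\beta_{t+1}}(\alpha_{t+1}g_{t+1})\le\mathbb E\,U_{\beta_t}(\alpha_tg_t)+\eta/L$.*

*Proof.* Write $\beta=\beta_t$ and $d=\alpha_{t+1}g_t$.

(1) Since $\alpha_tg_t=(1+1/L)d$, we have
$$U_\beta(\alpha_tg_t)\ge\Gamma_{\beta,d}(u,v)+\langle w,d\rangle/L.$$
By (3), $\mathbb E\,\Gamma_{\beta,d}(u,v)\ge-\delta$. Hence $\mathbb E\langle w,d\rangle\le L(2\eta+\delta)$. The claim follows from $\Psi(u)+\Psi(v)\le\langle w,d\rangle-\Gamma_{\beta,d}(u,v)$.

(2) Suppose $\mathbb E|w_e-w_{e'}|>\rho$. One trial separates $e$ from $e'$ with probability at least
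$$\frac{\mathbb E\max\{|u_e-u_{e'}|,|v_e-v_{e'}|\}}{\Theta}\ge\frac\rho{2\Theta}=\frac Lq .$$
So all $q$ trials fail with probability at most $e^{-L}$. Likewise, an element with $\mathbb E|w_e|>\rho$ stays free with probability at most $e^{-L}$. Take a union bound.

(3) Generate $g_t$ and $g_{t+1}$ from the same fresh $\xi$. Let $d'=\alpha_{t+1}g_{t+1}$ and $d''=d-d'$. Since $W(\mathcal S_{t+1})\subseteq W(\mathcal S_t)$, the vectors $d'$ and $d''$ are independent and symmetric. So $d''+d'$ and $d''-d'$ are both distributed as $d$. Also, $U_\beta(d'')\ge\Gamma_{\beta,d}(u,v)-\langle w,d'\rangle$. Lemma 3.2 and (3) now give
$$\mathbb E\,U_{2\beta}(d')\le\mathbb E\,U_\beta(d)+2\delta+2\,\mathbb E\langle w,d'\rangle .$$
By convexity, the first term on the right is at most $\mathbb E\,U_\beta(\alpha_tg_t)$.

For the last term, pick a representative in each bound cell and subtract its $w$-value from the whole cell. Leave the free cell unchanged, and call the result $\tilde w$. Then $|\tilde w_e|\le2$ and $\mathbb E|\tilde w_e|\le\rho$. We can write $d'_e=\alpha_{t+1}\operatorname{room}(x_e)Z_e$, where $Z_e$ is a centered Gaussian of variance at most 1. Thus
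$$\mathbb E\langle w,d'\rangle\overset{(a)}=\mathbb E\langle\tilde w,d'\rangle\overset{(b)}\le L^{-8}s\,(L\rho+2e^{-L})\overset{(c)}\le\frac{2\eta}{L^2}.$$
Here (a) holds because $d'$ sums to zero on bound cells, (b) separates the cases $|Z_e|\le L$ and $|Z_e|>L$, and (c) is by the choice of $\rho$ and $L$. The total increase is at most $6\eta/L^2\le\eta/L$. ∎

*Proof of Theorem 3.1.* The case $s=0$ is trivial. By (2), $\mathbb E\,U_{\beta_0}(\alpha_0g_0)\le\eta$. By induction, $\mathbb E\,U_{\beta_t}(\alpha_tg_t)\le(1+t/L)\eta$ whenever the first $t$ iterations are good. The probability that some iteration is not good is at most $Ln^2e^{-L}\le\eta/(8n)$.

(1) Fix an outcome $\mathcal S_L$ for which all iterations are good. Since $\beta_L\ge n/\eta$, inequality (2) gives $\mathbb E\,V(\alpha_Lg_L)\le5\eta/2$.

Define $\zeta_j$ on the support of $b_j$ by $D\zeta_j=a_jb_j$, and let it be zero elsewhere. These vectors are orthogonal and lie in $W(\mathcal S_L)$. They satisfy $\|\zeta_j\|\le\sqrt2\gamma\le\alpha_L\sqrt{2/\pi}$. Couple the signs with the noise by setting $\sigma_j=\operatorname{sign}\langle\xi,\zeta_j\rangle$. Then
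$$\mathbb E\,V(\Delta)\overset{(a)}\le\mathbb E\,V\Big(\alpha_L\sqrt{2/\pi}\,\sum_j\sigma_j\frac{D\zeta_j}{\|\zeta_j\|}\Big)\overset{(b)}\le\mathbb E\,V(\alpha_Lg_L).$$
Inequality (a) holds because the expectation is an even convex function of each coefficient, and so grows with its magnitude. Inequality (b) is Jensen's, since the middle argument equals $\mathbb E[\alpha_Lg_L\mid\sigma]$.

We always have $V(\Delta)\le n$, so $\mathbb E\,V(\Delta)\le4\eta$ unconditionally. By symmetry of $\Delta$, $\mathbb E\,V(\Delta)=2(\mathbb E\,\nu(x+\Delta)-\nu(x))$.

(2) Choose $y\in P$ with $y\le x$ and $\langle c,x-y\rangle=\nu(x)$. Then $\|x-y\|_1\le\nu(x)/\lambda$. For $0\le u\le c$, the slack at $y$ of the set $\{e:u_e>\theta\}$ integrates over $\theta\ge0$ to
$$\hat r(u)-\langle u,y\rangle=\Psi(u)-\langle c-u,x-y\rangle\le\Psi(u).$$
By Lemma 3.3(1), an iteration that follows only good iterations adds expected slack at most $(q/\Theta)\cdot4L\eta=8s/L^3$.

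Let $Y=\sum_K\operatorname{room}(x(K))$, summed over the bound cells of $\mathcal S_L$. When all iterations are good, apply Lemma 2.1 at $y$, noting that $2(2+\ln n)\le L$. Otherwise use $Y\le s$. This gives
$$\mathbb EY\le\frac{8s}L+\frac{\nu(x)}\lambda+\frac s8\le\frac s4+\frac{\nu(x)}\lambda .$$

Consider a bound cell $K$ with rooms $s_1\ge s_2\ge\cdots$. By the triangle inequality, $s_1\le\operatorname{room}(x(K))+\sum_{i\ge2}s_i$. Hence
$$\sum_is_i\le\operatorname{room}(x(K))+4(s_2+s_4+\cdots).$$
So $\sum_j\mu_j\ge(s-Y)/4$ before step 4, and that step discards at most $s/16$. The remaining directions satisfy $\mathbb E\sum_j\mu_j\ge s/8-\nu(x)/(4\lambda)$.

Finally, $h''(t)\le-1/\operatorname{room}(t)$. The $j$th move therefore lowers the expected entropy of its element of room $\mu_j$ by at least $a_j^2/(4\mu_j)\ge\gamma^2\mu_j/16$. By concavity, it does not raise that of the other element. Summing over $j$ completes the proof. ∎

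## 4 Rounding with rank queries

Section 7.1 proves the following.

**Lemma 4.1.** *A price oracle can be implemented with $\mathrm{poly}(n,1/\delta,1/\lambda)$ rank queries in $O(1+c(\mathcal N)/\delta)$ rounds.*

We first produce a lossless rounding that is nearly independent, as measured by given linear weights. We then reduce a submodular objective to linear weights.

### 4.1 Linear weights

**Lemma 4.2.** *Let $x\in P$ and $w\ge0$. In $\epsilon^{-1}\log^{O(1)}(n/\epsilon)$ rounds of rank queries, one can compute a set $R$, reached from $x$ by moves, and an independent set $C\subseteq R$ such that $\mathbb E\,w(R\setminus C)\le\epsilon\,w(\mathcal N)$.*

*Proof.* Sort the elements by decreasing weight. For $0\le j\le J=\lceil\log_2n\rceil$, let $\mathcal N_j$ consist of the first $\min\{2^j,n\}$ elements. Let
$$\kappa_j(p)=\max_{S\subseteq\mathcal N_j}\big(p(S)-\operatorname{rank}(S)\big).$$

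We run stages $j=J,J-1,\dots,0$, with a tolerance $\eta$ chosen below. Stage $j$ applies swap-block $128L^{20}$ times in succession, to the restriction of the matroid and the current point to $\mathcal N_j$. It uses the costs $c=\sum_{i\le j}2^{-i-1}\mathcal N_i$. These lie in $[2^{-j-1},1]$ and sum to $O(J+1)$. By (P3) in Appendix A, the corresponding violation on nonnegative points is $\nu_j=\sum_{i\le j}2^{-i-1}\kappa_i$. After the last stage, round each coordinate independently to obtain $R$. Let $C$ be the greedy base of $R$.

Each $\kappa_i$ starts at zero. It is convex, so its expectation never decreases. By Theorem 3.1(1), each block in a stage $j'\ge j$ therefore raises $\mathbb E\,\nu_j$ by at most $2\eta$. Until the end of stage $j$,
$$\mathbb E\,\nu_j\le\eta':=256L^{20}(J+1)\eta .$$

Let $H_j$ be the entropy on $\mathcal N_j$, and let $\tau=1/(128L^{19})$. By Theorem 3.1(2) and (1), a block in stage $j$ takes $\mathbb EH_j$ to at most
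$$(1-\tau)\,\mathbb EH_j+\tau L(\eta+2^{j+2}\eta').$$
At the end of the stage, $\mathbb EH_j\le ne^{-L}+L(\eta+2^{j+2}\eta')=O(2^jL\eta')$.

Let $x'$ be the point at that time. The process is a martingale, so $\mathbb E[\,|R_e-x'_e|\mid x']\le2\operatorname{room}(x'_e)$. Since $\kappa_j$ is 1-Lipschitz in $\ell_1$,
$$\mathbb E\,\kappa_j(R)\le2^{j+1}\eta'+O(2^jL\eta').$$
For a suitable $\eta=\epsilon/\log^{O(1)}(n/\epsilon)$, this is at most $\epsilon2^{j-1}$.

Now $\kappa_j(R)=|(R\setminus C)\cap\mathcal N_j|$. So for every $i$, the expected number of elements of $R\setminus C$ among the first $i$ is at most $\epsilon i$. Summation by parts gives the bound on the weight. Lemma 4.1 gives the number of rounds. ∎

**Lemma 4.3.** *Let $y$ be the average of $2^k$ given independent sets, and let $w\ge0$. In $k^2\epsilon^{-1}\log^{O(1)}(nk/\epsilon)$ rounds of rank queries, one can compute a set $R$, reached from $y$ by moves, and an independent set $C\subseteq R$ such that $\mathbb E\,w(R\setminus C)\le\epsilon\langle w,y\rangle$.*

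*Proof.* We merge along a binary tree. At a leaf, $R$ and $C$ both equal the given set.

Consider a node whose children return $(R_1,C_1)$ and $(R_2,C_2)$. Their moves, scaled by $1/2$, take the average at this node to $(R_1+R_2)/2$. Apply Lemma 4.2, with error $\epsilon/(2k)$, to the point $(C_1+C_2)/2$ on the ground set $C_1\cup C_2$. This gives $C\subseteq R'$ with
$$\mathbb E[w(C)\mid C_1,C_2]\ge\Big(1-\frac\epsilon k\Big)\frac{w(C_1)+w(C_2)}2 .$$

On the set $Y=(R_1\triangle R_2)\cap(C_1\cup C_2)$, both $(R_1+R_2)/2$ and $(C_1+C_2)/2$ equal $1/2$. Apply the moves that produced $R'$, restricted to $Y$, to the point $(R_1+R_2)/2$. A restricted move is still a move. Round the remaining fractional coordinates independently, and call the result $R$. Each element of $C$ lies in $R_1\cap R_2$ or in $R'\cap Y$, so $C\subseteq R$.

At the root, $\mathbb E\,w(R)=\langle w,y\rangle$ and $\mathbb E\,w(C)\ge(1-\epsilon)\langle w,y\rangle$. ∎

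### 4.2 Submodular objectives

The cost of deleting an element depends on the rest of the set. We therefore step only halfway toward $R$, so that marginal values computed before the step still bound this cost.

Delete all loops, so that $0\le f\le n\,\mathrm{OPT}$. Fix an order on $\mathcal N$. For $y\in P$, define
$$w_e(y)=\max\{0,\ \mathbb E[f(X+e)-f(X)]\},$$
where $X$ contains each $e'<e$ independently with probability $y_{e'}/2$.

> **halfway-round**$(y,\epsilon)$, where $y$ is an average of $2^k$ independent sets
>
> 1. Repeat $T=\lceil\log_{4/3}(2n^2/\epsilon)\rceil$ times:
>    - estimate $w(y)$ by sampling, and obtain $(R,C)$ from Lemma 4.3 with error $\epsilon/T$;
>    - set $y\leftarrow(y+R)/2$;
>    - set $y_e\leftarrow0$ for all $e\in R\setminus C$.
> 2. Return a uniformly random one of the independent sets whose average is $y$.

After each iteration, $y$ is an average of twice as many independent sets. Half are the old sets with $R\setminus C$ removed, and half are copies of $C$.

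*Proof of Theorem 1.2.* Choose the least $k$ with $2^k\ge\ell/\epsilon$. Repeat each given set $\lfloor2^k/\ell\rfloor$ times, and pad with empty sets. The average is $y=\theta x$ with $\theta\ge1-\epsilon$. By concavity along nonnegative directions, $F(y)\ge(1-\epsilon)F(x)$. Run halfway-round on $y$.

Consider one iteration, and write $w=w(y)$. Let $y^+$ be the restriction of $y$ to the support of $w$. Telescoping and submodularity give $\langle w,y\rangle/2\le F(y^+/2)\le\mathrm{OPT}$. One round of polynomially many value queries gives a nonnegative estimate of $w$ with expected $\ell_1$-error at most $(\epsilon/T)\mathrm{OPT}$. Hence
$$\mathbb E\,w(R\setminus C)\le4(\epsilon/T)\,\mathrm{OPT}.$$

The point $\tilde y=(y+R)/2$ is reached from $y$ by moves, so $\mathbb EF(\tilde y)\ge F(y)$. For any sets $X$ and $E$, submodularity gives
$$f(X)-f(X\setminus E)\le\sum_{e\in X\cap E}\big(f(X_{<e}+e)-f(X_{<e})\big),$$
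where $X_{<e}$ is the part of $X$ before $e$. Take $E=R\setminus C$, and sample $X$ independently from $\tilde y$. Since $\tilde y\ge y/2$, the right side has expectation at most $w(E)$. So the $T$ iterations together lower $\mathbb EF(y)$ by at most $4\epsilon\,\mathrm{OPT}$.

Since $\Pr[e\in R]=y_e$, the halfway step multiplies $\mathbb E[y_e(1-y_e)]$ by $3/4$. Setting $y_e$ to zero can only lower it further. At the end, $\mathbb E\sum_ey_e(1-y_e)\le\epsilon/(2n)$. The output and an independent sample from $y$ thus differ with probability at most $\epsilon/n$, which costs at most $\epsilon\,\mathrm{OPT}$.

The total loss is at most $6\epsilon\,\mathrm{OPT}$. Rescaling $\epsilon$ proves the theorem. ∎

## 5 Lossless rounding

An **assignment instance** for $\mathcal M$ consists of a direct sum of copies of $\mathcal M$, a set of slots, and a set of allowed element–slot pairs with integer weights. All numbers are given in unary. An **assignment oracle** returns the maximum weight of a matching of allowed pairs whose elements are independent in the direct sum. This is a special case of weighted matroid intersection.

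**Theorem 5.1.** *Let $\mathcal M$ be any matroid, and let $x\in P$ have coordinates that are multiples of $1/\ell$. Given an assignment oracle, one can round $x$ losslessly to an independent set in expected depth $\log^{O(1)}(n\ell)$ and expected work $\mathrm{poly}(n\ell)$.*

Throughout this section $c=\mathbf 1$. Section 7.2 proves the following.

**Lemma 5.2.** *Given an assignment oracle, the following can be done in polylogarithmic depth and polynomial work.*

1. *Test whether a point of $[0,1]^{\mathcal N}$, with a polynomially bounded common denominator, lies in $P$.*
2. *Implement the price oracle of swap-block, for $x\in P$ and inverse polynomial $\eta$.*

*Proof of Theorem 5.1.* Let $\eta=(2n\ell)^{-C}$ and $Q=\ell\cdot2^{\lceil\log_2(128n/\gamma)\rceil}$. Choose the constant $C$ large enough that $4n^2Q\eta\le\gamma^2/1024$. We keep $x$ in $P$, with coordinates that are multiples of $1/Q$. Until $x$ is integral, we apply one of two steps.

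*Block step, used when $\operatorname{room}(x)>1/4$.* Run swap-block. Each $a_j$ is a power of two that is at least $\gamma/(128n)$, and so is a multiple of $1/Q$. Let $z_j=x+\sum_{i\le j}\sigma_ia_ib_i$. For all $j$ in parallel, test both points $z_{j-1}\pm a_jb_j$ for membership in $P$. If the first failed test is at index $j$, replace $x$ by $z_{j-1}$. If no test fails, replace $x$ by $x+\Delta$.

Whether the $j$th move is made does not depend on $\sigma_j$. So this step is a sequence of moves, and it stays in $P$.

The two points $z_{j-1}\pm\sigma_ja_jb_j$ have the same distribution. By Jensen's inequality and Theorem 3.1(1), each has expected violation at most $2\eta$. An infeasible grid point has violation at least $1/Q$. So some test fails with probability at most $4nQ\eta$.

Since $0\le H\le n$, Theorem 3.1(2) and (1) show that the new point has expected entropy at most
$$H(x)-\frac{\gamma^2}{256}\operatorname{room}(x)\le\Big(1-\frac1{512L^{19}}\Big)H(x).$$
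We have $H>1/4$ before every block step. A run of consecutive block steps therefore has expected length $O(L^{20})$.

*Finishing step, used when $\operatorname{room}(x)\le1/4$.* Let $A=\{e:x_e>1/2\}$. This set is independent, since $\operatorname{rank}(A)\ge x(A)\ge|A|-1/4$.

Consider the following transportation problem. Each $e\in\operatorname{span}(A)\setminus A$ must send $x_e$ units to elements $e'\in A$ for which $A-e'+e$ is independent. Each $e'$ may receive at most $1-x_{e'}$. Averaging (P5) over a convex decomposition of $x$ shows that this problem is feasible. After scaling by $Q$, it is a bipartite matching problem of polynomial size. We solve it in RNC [MVV87], repeating until the answer is feasible.

The solution gives a representation
$$x=A+\sum_jt_jb_j,\qquad t_j>0,\qquad\sum_jt_j\le1/4 .$$
The directions $b_j$ are $e-e'$ for the flow, $-e'$ for unused capacity, and $e$ for $e\notin\operatorname{span}(A)$. Each $A+b_j$ is an independent set, and each $t_j$ is a multiple of $1/Q$.

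For $j=1,2,\dots$ in turn, replace $t_j$ by $1/2$ with probability $2t_j$, and by $0$ otherwise. Stop as soon as a coefficient is raised. All the coins can be drawn at once. These are moves, and they stay in $P$ because the coefficients always sum to less than 1. With probability at least $1/2$, no coefficient is raised and we end at $A$.

The expected number of finishing steps is thus at most 2. The whole process is a sequence of moves, so its output is lossless by Lemma A.1. ∎

Section 7.3 implements the oracle for linear matroids, which completes the proof of Theorem 1.1.

## 6 Lower bound

Let $h=10T$, $m=\lfloor n/(2h)\rfloor$ and $k=hm$. The ground set consists of two disjoint sets $A,B$ of size $k$. Any leftover elements are loops that $f$ ignores. Let
$$\tau=\Big\lfloor\frac m{25h^2}\Big\rfloor,\qquad t_j=\tau(j-1)(h-j)\le\frac m{100}\quad(1\le j\le h).$$
For small $c_0$ we have $\tau\ge1$.

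### 6.1 The instance

Order $A$ and $B$ independently and uniformly at random. Pair the elements in equal positions, and divide the pairs into $h$ consecutive **layers** of $m$ pairs each. Let $S_j$ be the union of the first $j$ layers. For a set $X$, let
$$e_j(X)=|X\cap S_{j-1}|-(j-1)m,$$
and let $d_j(X)$ be the number of pairs of layer $j$ that are contained in $X$.

**Lemma 6.1.** *There is a matroid on $A\cup B$, in which $A$ and $B$ are bases, such that*
$$|X|-\operatorname{rank}(X)=\max_{1\le j\le h}\big(e_j(X)+d_j(X)-t_j\big).\tag{4}$$

*Proof.* Let $\mathcal L_j$ consist of the unions of $S_{j-1}$ with any collection of pairs of layer $j$. The family $\mathcal L=\bigcup_j\mathcal L_j$ is closed under union and intersection. For $Y\in\mathcal L$, let
$$b(Y)=|Y|/2+\min\{t_j:Y\in\mathcal L_j\}.$$
Two incomparable members of $\mathcal L$ lie in the same $\mathcal L_j$ and in no other. Their union and intersection also lie in $\mathcal L_j$. Hence $b$ is submodular on $\mathcal L$.

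By (P6), $\min_{Y\in\mathcal L}(b(Y)+|X\setminus Y|)$ is a matroid rank function. Within $\mathcal L_j$, it is optimal to take exactly the pairs contained in $X$, which gives (4). By (4), $A$ and $B$ are independent. They are bases because $b(A\cup B)=k$. ∎

The objective is
$$f(X)=\min\{|X\cap A|,k/2\}+\min\{|X\cap B|,k/2\}+\min_{1\le j\le h}\big(k+e_j(X)+t_j\big).\tag{5}$$
It is nonnegative, monotone, and at most $2k$. The first two terms are submodular. So is the third, because for $i\le j$,
$$e_i(X\cup X')+e_j(X\cap X')\le e_i(X)+e_j(X').$$

For a uniformly random $X$, the sequence $e_j(X)$ is a martingale with variance at most $k/2$. Apply Doob's inequality to the third term of (5), and the variance of a binomial to the first two. This gives
$$F\Big(\frac{A+B}2\Big)\ge2k-3\sqrt k.\tag{6}$$

### 6.2 A round reveals two layers

For $1\le i\le T+1$, let $i'=h+1-i$, and call layers $i,\dots,i'$ **hidden** in round $i$. Note that $i'-i\ge h/2$. Let $\zeta=\tau h/12$, so that $m/(600h)\le\zeta\le m/(300h)$.

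Suppose $X$ contains a fraction $p$ of the hidden elements of $A$, and a fraction $q$ of those of $B$. Call $X$ **balanced** in round $i$ if every hidden layer $j$ satisfies
$$\big||X\cap(S_j\setminus S_{j-1})|-m(p+q)\big|\le\zeta\qquad\text{and}\qquad|d_j(X)-mpq|\le\zeta .$$

Fix the layers that are not hidden. Then a fixed set $X$ is unbalanced with probability at most
$$O(h)\exp(-\Omega(\zeta^2/m))=O(h)\exp(-\Omega(n/T^3)).\tag{7}$$
This follows from Hoeffding's inequality for sampling without replacement. For $d_j$, apply it first to the order of $A$ and then to the order of $B$.

**Lemma 6.2.** *If $X$ is balanced in round $i$, then (4) and (5) are unchanged when the indices $i<j<i'$ are omitted.*

*Proof.* Let $v_j$ be either $e_j(X)+d_j(X)$ or $-e_j(X)$. On $[i,i']$, the increments of $v_j$ are within $3\zeta$ of a constant. So $v_j$ exceeds the linear interpolation of $v_i$ and $v_{i'}$ by at most
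$$\frac{6\zeta(j-i)(i'-j)}{i'-i}\le\tau(j-i)(i'-j)=t_j-t_i .$$
Since $t_i=t_{i'}$, the maximum of $v_j-t_j$ on $[i,i']$ is attained at an endpoint. ∎

*Proof of Theorem 1.3.* By averaging, it suffices to consider a deterministic algorithm on the random instance.

Simulate the algorithm, answering the queries of round $i$ with the indices $i<j<i'$ omitted. These answers depend only on the first $i$ and last $i$ layers. So the queries of round $i$ do not depend on how the layers hidden in that round are arranged. Treat the output $I$ as a query of round $T+1$.

By (7) and a union bound, for small $c_0$, all these sets are balanced with probability at least $1/2$. In that event, Lemma 6.2 shows that the simulation agrees with the true run.

Suppose that in this event $f(I)>2k-m/20$. Then each term of (5) is within $m/20$ of its upper bound. So $I$ contains at least $0.495k$ elements of each of $A$ and $B$. Only $k/5$ elements of each are not hidden, so $p,q>1/3$. The third term gives $e_j(I)\ge-t_j-m/20$ for every $j$. For any hidden layer $j$,
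$$e_j(I)+d_j(I)-t_j\ge\frac m9-\zeta-\frac m{20}-\frac m{50}>0 .$$
By (4), $I$ is dependent, a contradiction.

Since $f\le2k$, we conclude that $\mathbb Ef(I)\le2k-m/40$. For small $c_0$ we have $3\sqrt k\le m/80$. By (6), the expected loss is at least $m/80\ge\mathrm{OPT}/(1600T)$. ∎

## 7 Implementation details regarding prices and sampling

### 7.1 Prices from rank queries

We use the accelerated proximal gradient method with inexact gradients [SLB11, Proposition 2]. Suppose we minimize a convex function with $M$-Lipschitz gradient plus an explicit closed convex function. Suppose we start within distance $r$ of a minimizer, and the $i$th gradient has error of norm $\varepsilon_i$. After $k$ steps, the objective exceeds its minimum by at most
$$\frac{2M}{(k+1)^2}\Big(r+\frac2M\sum_{i\le k}i\,\varepsilon_i\Big)^2 .\tag{8}$$

*Proof of Lemma 4.1.* Let $C=c(\mathcal N)$ and $\tau=\delta/(4C)$. Define $\Phi(u)=\mathbb E\,\hat r(u+\xi)$, where the $\xi_e$ are independent and uniform on $[0,\tau c_e]$. Then $\hat r\le\Phi\le\hat r+\delta/4$. Replacing $\hat r$ by $\Phi$ in $\Gamma_{\beta,d}$ therefore costs at most $\delta/2$.

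The gradient $\nabla\Phi(u)$ is the expected indicator of the maximum-weight base for $u+\xi$. Given the other weights, $e$ is in this base exactly when its own weight exceeds a threshold. So raising $u_e$ by $t$ raises coordinate $e$ of the gradient by at most $t/(\tau c_e)$. It raises no other coordinate, and it preserves the sum of the coordinates.

Thus $\nabla\Phi$ is Lipschitz. Almost everywhere, the Hessian is a graph Laplacian with diagonal entries at most $1/(\tau c_e)$. A Laplacian is at most twice its diagonal in the semidefinite order. So $\nabla\Phi$ is $(2/\tau)$-Lipschitz with respect to the Euclidean norm $(\sum_ez_e^2/c_e)^{1/2}$. In this norm, the box of pairs $(u,v)$ has diameter $\sqrt{2C}$.

Apply (8) with smooth part $\Phi(u)+\Phi(v)$. The remaining terms and the box constraint are explicit and need no queries. By (P2), a gradient can be estimated to any inverse polynomial mean-square error in one round. With polynomially many samples, the expected error after $k$ steps is at most $32C/(\tau k^2)$. This is at most $\delta/2$ for $k=\lceil16C/\delta\rceil$. ∎

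### 7.2 Prices from assignments

*Proof of Lemma 5.2.* (1) Let $Qz$ be integral. Take $Q$ copies of $\mathcal M$. Give each element $e$ its own $Qz_e$ slots, joined to every copy of $e$ with weight 1.

A solution of weight $Qz(\mathcal N)$ expresses $z$ as an average of independent sets. Conversely, if $z\in P$, then putting $1/Q$ on every allowed pair is a fractional solution of this weight. By (P4), there is an integral one.

(2) For vectors $p,p'$, let
$$\Lambda(p,p')=\max_{u,v\in[0,1]^{\mathcal N}}\Big(\langle u,p\rangle+\langle v,p'\rangle-\hat r(u)-\hat r(v)-\frac{\|u-v\|^2}{2\beta}\Big).$$
For $(p,p')=(x+d,x-d)$, the objective is $\Gamma_{\beta,d}$. Both $\beta$ and $1/\beta$ are polynomially bounded.

If $|d_e|>x_e$ for some $e$, return $u=v=0$. This requires a Gaussian of variance at most 1 to exceed $L^8$ in absolute value. Since $U_\beta(d)\le2\|d\|_1$, this case adds less than $\delta/4$ to the expected error. So assume $p,p'\ge0$.

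*Computing values.* By the minimax theorem,
$$\Lambda(p,p')=\min_z\Big(\nu(p-z)+\nu(p'+z)+\frac\beta2\|z\|^2\Big).$$
The function $\nu$ is nondecreasing and depends only on positive parts, so we may require $-p'\le z\le p$. Substitute the minimization formula for $\nu$, with $y\le p-z$ and $y'\le p'+z$. Minimizing over $z\in[y'-p',\,p-y]$ gives
$$(p+p')(\mathcal N)-\Lambda(p,p')=\max_{\substack{y,y'\in P\\y+y'\le p+p'}}\ \sum_e\big(\varphi_e(y_e)+\psi_e(y'_e)\big).\tag{9}$$
Here $\varphi_e(t)=t-\frac\beta2(t-p_e)_+^2$, and $\psi_e$ is defined in the same way from $p'$.

Round $p$ and $p'$ to multiples of $1/Q$, for a large polynomial $Q$. Take $Q$ "left" and $Q$ "right" copies of $\mathcal M$. Give $e$ a row of $Q(p_e+p'_e)$ slots. A left copy of $e$ has weight $\varphi_e(i/Q)-\varphi_e((i-1)/Q)$ in the $i$th slot from the left. Right copies use $\psi_e$ and count from the right.

An integral solution gives a feasible pair $(y,y')$ by averaging on each side. By concavity, its weight is at most the objective of (9) at that pair.

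Conversely, take a feasible pair $(y,y')$. Fill mass $Qy_e$ into the slots of $e$ from the left, and mass $Qy'_e$ from the right, spreading it evenly over the copies. This is a fractional solution. Its weight is the piecewise linear interpolation of the objective, which has error $O(n\beta/Q^2)$.

By (P4), after scaling the weights and rounding them to integers, one oracle call gives $\Lambda$ to any inverse polynomial accuracy.

*Computing prices.* The function $\Lambda$ is convex and Lipschitz. Wherever it is differentiable, its gradient is the optimal pair $(u,v)$. Perturb $(p,p')$ by a uniform point of the cube $[0,\tau]^{2n}$, where $\tau=\delta/(8n)$. An optimal pair for the perturbed problem is within $\delta/4$ of optimal for the original one. By concavity, so is the mean of these pairs.

Each coordinate of this mean equals $1/\tau$ times the expected difference of $\Lambda$ between two opposite facets of the cube. Estimate these differences by sampling in parallel, and clip the estimates to $[0,1]$. The objective has a polynomial Lipschitz constant, so polynomially many samples give (3). ∎

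### 7.3 Linear matroids

*Proof of Theorem 1.1.* We implement the assignment oracle by the standard determinant method (cf. [NSV94]). Discard the pairs of negative weight. Let the columns of $X_1$ represent the elements of the remaining pairs in the direct sum. Let the columns of $X_2$ be the unit vectors of their slots.

Let $z$, the $t_a$ for each pair $a$, and the entries of a matrix $G$ be indeterminates. Then
$$\det\big(I+\operatorname{diag}(t_az^{w_a})\,X_2^{\mathsf T}GX_1\big)=\sum_S z^{w(S)}\Big(\prod_{a\in S}t_a\Big)\det\big(X_2[S]^{\mathsf T}GX_1[S]\big),$$
where $[S]$ selects columns. The term for $S$ is nonzero exactly when $S$ is a feasible matching. So the degree in $z$ is the optimum.

Substitute random values for the $t_a$ and $G$, from an extension field if necessary. This never raises the degree. By the Schwartz–Zippel lemma, it lowers the degree with arbitrarily small inverse polynomial probability. The resulting determinant can be computed in polylogarithmic depth and polynomial work [BCP83].

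We also sample the Gaussians and thresholds to inverse polynomial precision. Since $\Gamma_{\beta,d}$ and $U_\beta(d)$ are 1-Lipschitz in $d$ with respect to $\ell_1$, the error in $d$ is absorbed into $\delta$. Each step can then be coupled with an ideal step, except with arbitrarily small inverse polynomial probability. A failure adds at most $n$ times its probability to the expected entropy. So the bounds on expected depth and work change only by constant factors.

None of these errors affects the distributional guarantee. The directions and amplitudes are chosen before the signs. A membership test uses fresh randomness and can err only by rejecting a feasible point. A finishing step is repeated, including its independence tests, until it has a representation in which every $A+b_j$ is accepted. So every executed move has mean exactly zero and stays in $P$. The output is always independent and exactly lossless. ∎

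## A Preliminaries

### A.1 Submodular functions

A set function $f$ is **submodular** if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$. Its multilinear extension satisfies $\partial_e^2F=0$ and $\partial_e\partial_{e'}F\le0$. So $F$ is concave along nonnegative directions. It is convex along the directions $e$ and $e-e'$. Sequential rounding shows that $F\le\mathrm{OPT}$ on $P$.

**Lemma A.1** ([CCPV11, CVZ10]). *If $x'$ is reached from $x$ by an almost surely finite sequence of moves, then $\mathbb EF(x')\ge F(x)$ for every submodular $f$. In particular, a set reached from $x$ by moves is a lossless rounding of $x$.*

*Proof.* By Jensen's inequality, the values of $F$ along the sequence form a bounded submartingale. ∎

### A.2 Matroids

We use the following standard facts; see [Sch03, Part IV].

- **(P1)** $P=\{y\ge0:y(S)\le\operatorname{rank}(S)\text{ for all }S\}$. Adjacent vertices of $P$ differ by $\pm e$ or by $e-e'$.
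- **(P2)** For $u\ge0$, we have $\hat r(u)=\max_{y\in P}\langle u,y\rangle=\int_0^\infty\operatorname{rank}(\{e:u_e>\theta\})\,d\theta$. A maximum-weight base can be found in one round, by querying the rank of every prefix in order of decreasing weight.
- **(P3)** For $p\ge0$ and any set $T$,
$$\max\{y(T):y\in P,\ y\le p\}=p(T)-\max_{S\subseteq T}\big(p(S)-\operatorname{rank}(S)\big).$$
For any chain of sets $T$, a single $y$ attains all these maxima.
- **(P4)** (Edmonds.) The intersection of two matroid polytopes is the convex hull of the common independent sets.
- **(P5)** (Brualdi.) For independent sets $A$ and $I$, there is an injection $\pi:(I\cap\operatorname{span}(A))\setminus A\to A\setminus I$ such that every $A-\pi(e)+e$ is independent.
- **(P6)** (Edmonds.) Let $\mathcal L$ be a family of sets that contains $\emptyset$ and is closed under union and intersection. Let $b:\mathcal L\to\mathbb Z_{\ge0}$ be submodular, with $b(\emptyset)=0$. Then $X\mapsto\min_{Y\in\mathcal L}(b(Y)+|X\setminus Y|)$ is a matroid rank function.
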